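\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\clo}{\underline{c}}
\newcommand{\cup@}{}
\newcommand{\cav}{\overline{c}}

\begin{document}

\title{A Short Proof of the Closed-Form Equilibrium of\\
Non-Cooperative Multi-Port Bag-of-Task Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bag-of-task applications that flood the same workers have to share their
processors and their links. Legrand and Touati gave a closed form for the
resulting steady-state equilibrium on a single-level, multi-port
master-worker platform in which each resource is shared equally among its
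active users. In this paper we give a short, self-contained proof of their
theorem, in the same model. On each worker an equilibrium is described by one
real threshold, and the ratio of link load to processor load increases with
this threshold. Existence, uniqueness, the three regimes and the formulas all
follow from this. The proof allows equal communication-to-computation ratios.
It also covers the boundary cases where an application is saturated on both
resources, in which the original statement needs a small correction. We then
obtain, in a few lines each, their criterion for Pareto optimality and the
absence of Braess-like paradoxes in this model.
\end{abstract}

\section{Introduction}

A computing platform usually shares each processor and each link fairly,
without knowing what its users need from the other resources. A task,
however, must be both transferred and processed. An application that is held
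back by the link leaves processor time to its competitors, which then ask for
more bandwidth. It is not obvious that this feedback determines the
throughputs.

Legrand and Touati~\cite{LT} showed that it does for selfish bag-of-task
schedulers in steady state on a multi-port master-worker platform. Their main
result \cite[Theorem~1 and Corollary~1]{LT} gives the unique equilibrium in
closed form. Their argument uses two canonical representations of a schedule,
orders the applications by four chains of inequalities, and derives necessary
conditions for each of three regimes. A three-part technical lemma, stated
for pairwise distinct ratios, then shows that exactly one candidate meets
these conditions. The proof of that lemma is left to an extended report.

The same allocation later appeared in networking. Refining a notion of Dolev
et al.~\cite{Dolev}, Bonald and Roberts~\cite{BR} call an allocation
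\emph{bottleneck max fair} if every user has a largest share of some fully
used resource. Their preprint states, without proof, that two resources admit
exactly one such allocation, and shows that uniqueness fails for three.
Bonald, Roberts and Vitale~\cite{BRV} prove convergence to it in a
two-resource fluid model of window control.\footnote{Our comparison of proofs
rests on the arXiv texts of~\cite{LT} and~\cite{BR}. We have not seen the
extended report cited in~\cite{LT}, the proceedings version of~\cite{BR}, or
the full text of~\cite{BRV}.}

We work in the model of~\cite{LT}, recalled in Section~\ref{sec:model}, and
use no result from the papers above. Our contributions are as follows.

\begin{itemize}
\item We place all candidate equilibria of a worker, whatever their regime,
on a single curve indexed by a real threshold
(Section~\ref{sec:threshold}). The ratio of the two loads increases along
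this curve. Checking this takes one derivative, whose numerator is also the
denominator of the closed form. This computation replaces the chains of
inequalities and the technical lemma.

\item We deduce the theorem of Legrand and Touati for all positive
parameters (Section~\ref{sec:closed}). Sorting the applications by their
ratios and solving a $2\times2$ system at the end are ideas of~\cite{LT}.
We also identify the boundary cases in which their statement has to be
amended; the expressions for the throughputs are unchanged.

\item We give direct proofs of the two other theorems of~\cite{LT}
(Section~\ref{sec:ineff}): the criterion for Pareto inefficiency when the
ratios are not all equal, and the impossibility of a Braess-like paradox.
The second no longer needs an auxiliary subsystem.
\end{itemize}

Section~\ref{sec:conclusion} closes with the limits of the argument.

\section{Platform and Application Models}
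\label{sec:model}

\subsection{Platform Model}

A master, which does not compute, feeds workers $P_1,\dots,P_N$. Worker $P_n$
has a CPU of speed $W_n>0$ and a link of bandwidth $B_n>0$, and we write
$C_n=B_n/W_n$. The platform is \emph{multi-port}: distinct links operate
independently. Schedules are \emph{fair}: at each instant, the whole capacity
of a CPU or link is divided equally among the applications active on it.

\subsection{Application Model}

Each of $K$ applications has an unlimited supply of independent tasks. A task
of application $k$ requires $b_k>0$ units of communication and $w_k>0$ units
of computation. We write $c_k=b_k/w_k$ and number the applications so that
\[
  c_1\le c_2\le\dots\le c_K .
\]
The harmonic and arithmetic means of these ratios are
\[
  \clo=\frac{K}{\sum_k 1/c_k},\qquad \cav=\frac{\sum_k c_k}{K}.
\]

\subsection{Global System}

As in~\cite{LT}, only steady-state averages matter, and work is treated as
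divisible. Let $\alpha_{n,k}\ge0$ be the rate at which $P_n$ completes tasks
of application $k$. The \emph{throughput} of this application is
$\alpha_k=\sum_n\alpha_{n,k}$. The rates are \emph{feasible} if, for all $n$,
\begin{equation}\label{eq:feasible}
  \sum_k w_k\alpha_{n,k}\le W_n
  \quad\text{and}\quad
  \sum_k b_k\alpha_{n,k}\le B_n .
\end{equation}
A CPU or link is \emph{full} if its constraint is an equality.

\subsection{A Non-Cooperative Game}

The selfish strategy of~\cite{LT} is to flood every worker with as many tasks
as it will complete. The Nash equilibria studied there are the steady states
of this strategy: on each worker, each application is kept permanently busy
by the CPU or by the link.

\begin{definition}\label{def:eq}
Fix feasible rates. Application $k$ is \emph{saturated} on a resource if some
fair schedule with these rates keeps it permanently active on that resource.
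Let $\cW_n$ and $\cB_n$ be the sets of applications saturated on the CPU and
on the link of $P_n$, respectively. The rates form an \emph{equilibrium} if
$\cW_n\cup\cB_n=\{1,\dots,K\}$ for every $n$.
\end{definition}

Saturation can be read from the averages alone. The following observation is
implicit in \cite[Section~III-C]{LT}. It says that an equilibrium is
bottleneck max fair on each worker.

\begin{proposition}\label{prop:sat}
Given feasible rates, let $z_j$ be the average amount that application $j$
receives per time unit from a resource of capacity $Z$. Then $k$ is saturated
on this resource if and only if the resource is full and $z_k=\max_j z_j$.
\end{proposition}

\begin{proof}
If $k$ is permanently active, the resource never idles and never serves
another application faster than $k$. Averaging over time gives both
conditions. Conversely, let each application $j$ submit the amount $z_j$ at
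the start of every time unit. The resource then runs for a time
$\sum_j z_j/Z\le1$, and the applications that finish last are those with the
largest $z_j$. If the resource is full, they are active throughout.
\end{proof}

The schedule just used serves all saturated applications at once. It can be
run on both resources together, with the CPU processing the data received in
the previous time unit. It is the parallel canonical representation through
which saturation is defined in~\cite{LT}, so the two definitions agree.

\subsection{A Simple Example}
\label{sec:example}

Take one worker with $B_1=W_1=1$, and let $w=(2,1,1)$ and $b=(1,1,2)$, so
that $c=(\frac12,1,2)$. The rates $(\frac15,\frac25,\frac15)$ give the CPU
shares $(\frac25,\frac25,\frac15)$ and the link shares
$(\frac15,\frac25,\frac25)$. Both resources are full, and we have an
equilibrium with $\cW_1=\{1,2\}$ and $\cB_1=\{2,3\}$. The ratio $1$ acts as a
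threshold: the CPU is the limit below it, the link is the limit above it, and
application~2 is saturated on both.

\section{Mathematical Formulation}

Feasibility and saturation involve one worker at a time. We therefore fix
$P_n$ and write $W,B,C,\cW,\cB$ without the index $n$. Let
$x_k=w_k\alpha_{n,k}$ be the CPU share of application $k$. Its link share is
then $c_kx_k$.

\subsection{Threshold Representation}
\label{sec:threshold}

For $\theta\in[c_1,c_K]$, define
\[
  X(\theta)=\sum_k\min(1,\theta/c_k),\qquad
  Y(\theta)=\sum_k\min(c_k,\theta),
\]
and $\varphi(\theta)=Y(\theta)/X(\theta)$. The \emph{allocation with
threshold $\theta$} is
\begin{equation}\label{eq:threshold}
  x_k=p\min\Bigl(1,\frac{\theta}{c_k}\Bigr),\qquad
  p=\min\Bigl(\frac{W}{X(\theta)},\frac{B}{Y(\theta)}\Bigr).
\end{equation}
Its CPU load is $pX(\theta)$ and its link load is $pY(\theta)$. Thus $p$ is
the largest feasible scale, and $\varphi(\theta)$ is the ratio of the loads.
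To reach this form we describe each resource by the largest share it grants,
as is customary for max-min fairness~\cite{BG}.

\begin{proposition}\label{prop:threshold}
The equilibria on $P_n$ are exactly the allocations~\eqref{eq:threshold}
whose threshold satisfies both
\begin{equation}\label{eq:condition}
\begin{aligned}
  \theta>c_1&\ \Longrightarrow\ \varphi(\theta)\le C,\\
  \theta<c_K&\ \Longrightarrow\ \varphi(\theta)\ge C.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
At an equilibrium some resource is full, so $p=\max_kx_k$ and
$q=\max_kc_kx_k$ are positive. Put $\theta=q/p\in[c_1,c_K]$. We have
$x_k\le\min(p,q/c_k)$ for each $k$, and equality holds because $k$ attains
one of the two maxima (Proposition~\ref{prop:sat}). Since the allocation is
feasible and fills a resource, it is~\eqref{eq:threshold}.

Now take any allocation~\eqref{eq:threshold}. The largest CPU share goes
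exactly to the applications with $c_k\le\theta$, and the largest link share
to those with $c_k\ge\theta$. The CPU is full if and only if
$\varphi(\theta)\le C$, and the link if and only if $\varphi(\theta)\ge C$.
By Proposition~\ref{prop:sat},
\begin{equation}\label{eq:sets}
\begin{aligned}
  \cW&=\{k: c_k\le\theta\text{ and }\varphi(\theta)\le C\},\\
  \cB&=\{k: c_k\ge\theta\text{ and }\varphi(\theta)\ge C\}.
\end{aligned}
\end{equation}
These sets cover $\{1,\dots,K\}$ exactly when~\eqref{eq:condition} holds.
\end{proof}

For $1\le m<K$, put
\begin{gather*}
  G_m=\sum_{k\le m}c_k,\qquad H_m=\sum_{k>m}\frac1{c_k},\\
  \Delta_m=m(K-m)-G_mH_m=\sum_{i\le m<j}\Bigl(1-\frac{c_i}{c_j}\Bigr).
\end{gather*}
The last sum has nonnegative terms, one of which is $1-c_1/c_K$. Hence
$\Delta_m>0$ whenever $c_1<c_K$.

\begin{proposition}\label{prop:monotone}
The function $\varphi$ is an increasing bijection from $[c_1,c_K]$ onto
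$[\clo,\cav]$.
\end{proposition}

\begin{proof}
It is continuous, with $\varphi(c_1)=\clo$ and $\varphi(c_K)=\cav$. If
$c_1=c_K$ we are done. Otherwise, on $[c_m,c_{m+1}]$,
\begin{equation}\label{eq:affine}
  X(\theta)=m+H_m\theta,\qquad Y(\theta)=G_m+(K-m)\theta,
\end{equation}
so $\varphi'=\Delta_m/X^2>0$ in the interior of each such interval.
\end{proof}

\subsection{Closed-Form Solution}
\label{sec:closed}

\begin{theorem}[Legrand and Touati~\cite{LT}, with boundary cases]
\label{th:main}
In the model of Section~\ref{sec:model}, worker $P_n$ has exactly one
equilibrium allocation, which is as follows.
\begin{enumerate}
\item Suppose $\sum_kC/c_k\le K$, that is, $C\le\clo$. Then every $k$ lies in
$\cB$, and
\[
  \alpha_{n,k}=\frac{B}{Kb_k}.
\]
The set $\cW$ is empty if $C<\clo$, and is $\{k:c_k=c_1\}$ if $C=\clo$.

\item Suppose $\sum_kc_k/C\le K$, that is, $C\ge\cav$. Then every $k$ lies in
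$\cW$, and
\[
  \alpha_{n,k}=\frac{W}{Kw_k}.
\]
The set $\cB$ is empty if $C>\cav$, and is $\{k:c_k=c_K\}$ if $C=\cav$.

\item Suppose $\clo<C<\cav$. Then exactly one $m\in\{1,\dots,K-1\}$ satisfies
\begin{equation}\label{eq:m}
  \frac{c_m}{C}<\frac{m-G_m/C}{K-m-CH_m}\le\frac{c_{m+1}}{C}
\end{equation}
with a nonzero denominator, and
\begin{equation}\label{eq:rates}
  \alpha_{n,k}=
  \begin{cases}
    \dfrac{W}{w_k}\cdot\dfrac{K-m-CH_m}{\Delta_m}&\text{if }k\le m,\\[2ex]
    \dfrac{B}{b_k}\cdot\dfrac{m-G_m/C}{\Delta_m}&\text{if }k>m.
  \end{cases}
\end{equation}
If the second inequality in~\eqref{eq:m} is strict, then $\cW=\{1,\dots,m\}$
and $\cB=\{m+1,\dots,K\}$. If it is an equality, the only change is that the
applications with $c_k=c_{m+1}$ also belong to $\cW$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:monotone}, condition~\eqref{eq:condition} says that
$\varphi(\theta)$ is the point of $[\clo,\cav]$ nearest to $C$, and exactly
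one $\theta$ has this property. Proposition~\ref{prop:threshold} thus gives
existence and uniqueness. It remains to evaluate~\eqref{eq:threshold}; the
sets $\cW$ and $\cB$ are then read from~\eqref{eq:sets}.

If $C\le\clo$, then $\theta=c_1$, so the link is full and its shares are
equal. If $C\ge\cav$, then $\theta=c_K$, so the CPU is full and its shares
are equal. This gives the first two cases.

Otherwise $c_1<\theta<c_K$ and $\varphi(\theta)=C$, so both resources are
full. Let $m$ be the index with $c_m<\theta\le c_{m+1}$, and put $q=p\theta$.
By~\eqref{eq:affine},
\[
  mp+H_mq=W,\qquad G_mp+(K-m)q=B.
\]
The determinant of this system is $\Delta_m>0$, hence
\[
  \frac pW=\frac{K-m-CH_m}{\Delta_m},\qquad
  \frac qB=\frac{m-G_m/C}{\Delta_m}.
\]
Since $\alpha_{n,k}$ is $p/w_k$ for $k\le m$ and $q/b_k$ for $k>m$, we
obtain~\eqref{eq:rates}. The middle term of~\eqref{eq:m} is
$(q/B)/(p/W)=\theta/C$, so~\eqref{eq:m} holds.

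Finally, suppose $m'$ satisfies~\eqref{eq:m}, and call its middle term
$\theta'/C$. Then $c_{m'}<\theta'\le c_{m'+1}$, and clearing the denominator
gives $Y(\theta')=CX(\theta')$ by~\eqref{eq:affine}. Hence $\theta'=\theta$
and $m'=m$.
\end{proof}

Applying the theorem to each worker gives the following.

\begin{corollary}
Every system of Section~\ref{sec:model} has a unique vector of equilibrium
rates, and all these rates are positive.
\end{corollary}

\begin{remark}
When no application is saturated on both resources, Theorem~\ref{th:main}
gives exactly the conclusions of \cite[Theorem~1]{LT}. That statement takes
$\cW$ and $\cB$ to be disjoint in all cases, and has two strict inequalities
in~\eqref{eq:m}. The amendment is necessary. The example of
Section~\ref{sec:example} falls under the third case, and the middle term
of~\eqref{eq:m} equals $c_2/C=1$ for both $m=1$ and $m=2$. So no $m$ satisfies
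the strict version.
\end{remark}

\section{Inefficiencies and Paradoxes}
\label{sec:ineff}

We return to the whole platform. The two remaining theorems of~\cite{LT}
follow from looking at the total computation $\sum_kw_k\alpha_k$ and the
total communication $\sum_kb_k\alpha_k$.

\subsection{Pareto Optimality}

Feasible rates are \emph{Pareto inefficient} if other feasible rates raise
some throughput $\alpha_k$ and lower none. Otherwise they are \emph{Pareto
optimal}.

If all CPUs are full, then $\sum_kw_k\alpha_k=\sum_nW_n$, the largest value
that~\eqref{eq:feasible} permits, so the rates are Pareto optimal. The same
holds if all links are full. In particular, the equilibrium of a single
worker is Pareto optimal, which is \cite[Proposition~3]{LT}.

\begin{theorem}[{\cite[Theorem~2]{LT}}]
Assume $c_1<c_K$. The equilibrium is Pareto inefficient exactly when
$\cW_{n_1}=\emptyset$ for some $n_1$ and $\cB_{n_2}=\emptyset$ for some
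$n_2$, that is, when $\min_nC_n<\clo$ and $\max_nC_n>\cav$.
\end{theorem}

\begin{proof}
The two forms of the condition agree by Theorem~\ref{th:main}. By
Proposition~\ref{prop:sat}, a resource is full if and only if some
application is saturated on it. So if the condition fails, all CPUs or all
links are full, and the equilibrium is Pareto optimal.

If it holds, the CPU of $P_{n_1}$ and the link of $P_{n_2}$ have spare
capacity, and $n_1\ne n_2$. Change the rates of applications $1$ and $K$ by
\[
  \Bigl(\frac{\varepsilon}{c_1w_1},-\frac{\varepsilon}{b_K}\Bigr)
  \text{ on }P_{n_1},\qquad
  \Bigl(-\frac{\varepsilon}{c_Kw_1},\frac{\varepsilon}{b_K}\Bigr)
  \text{ on }P_{n_2}.
\]
The link load of $P_{n_1}$ and the CPU load of $P_{n_2}$ are unchanged. As
all rates were positive, the new ones are feasible for small
$\varepsilon>0$. The throughput $\alpha_1$ grows by
$\varepsilon(1/c_1-1/c_K)/w_1>0$, and the others stay the same.
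\end{proof}

\subsection{Braess-like Paradoxes}

A \emph{Braess-like paradox}~\cite{Braess} is an addition of resources that
lowers the equilibrium throughput of every application.

\begin{theorem}[{\cite[Theorem~3]{LT}}]
In the model of Section~\ref{sec:model}, suppose that capacities are
increased or workers are added. If the equilibrium throughput of one
application falls, that of another rises. In particular, there is no
Braess-like paradox.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, the CPU load of $P_n$ is $B_n/\clo$ if
$C_n\le\clo$, and $W_n$ otherwise. At the equilibrium, therefore,
\[
  \sum_kw_k\alpha_k=\sum_n\min\bigl(W_n,\;B_n/\clo\bigr).
\]
The right-hand side cannot decrease when resources are added, and the weights
$w_k$ are positive.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The equilibrium of Legrand and Touati is governed by one increasing function
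$\varphi$, which depends only on the applications. Each worker operates at
the threshold that brings $\varphi$ closest to its own ratio $C_n$. The three
regimes correspond to the two endpoints and the interior of $[c_1,c_K]$.

Like the original theorem, our result describes steady states and does not
address convergence to them. The proof needs each worker to involve just two
resources of its own, so that one number, the ratio of the two largest
shares, fixes the allocation up to scale. A bottleneck at the master would
couple the workers, and the argument does not cover that case.

\end{document}
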